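# Being Positively Twisted

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\alpha$-loss can correct a posterior that has been twisted by noise. For twists that pull every posterior value towards $1/2$, such as symmetric label noise, the correction is known to lie at $\alpha\ge1$. Feature noise is not such a twist: it can sharpen the posterior at one point and flip it at another. We ask whether it still calls for $\alpha\ge1$. We prove that it does, for every classification task, whenever the twist acts as a reversible positive semidefinite Markov operator. Among irreducible reversible noises on a finite domain, this condition is also necessary. The proof rests on a complete characterization of the losses whose risk on such noisy data always bounds their risk on clean data. For balanced classes we obtain an explicit $\alpha_0>1$ that depends only on the maximal correlation $\rho<1$ of the noise and beats the log-loss on every task. As $\rho\to0$, the smallest possible optimal $\alpha$ is $1/\rho-(1/12+o(1))\rho^3$.

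## 1 Introduction

A proper loss leads a learner to the posterior of its training data. If the data are corrupted, or *twisted*, this is the wrong posterior. Sypherd, Nock and Sankar [1] proposed to repair it through a hyperparameter of the loss, and showed that the $\alpha$-loss can do so. For a fixed $\alpha$, their guarantee of improvement over the log-loss concerns *Bayes blunting* twists, which move each posterior value towards $1/2$ without crossing it. Their experiments also apply $\alpha>1$ to two twisters that corrupt the features.

Feature noise is in general not Bayes blunting. It averages the posterior over neighboring inputs, so a point can inherit a confident and wrong prediction from its neighbors. Taking $\alpha>1$ makes such predictions worse. We therefore ask: *which feature noises call for $\alpha\ge1$ whatever the task, and how large should $\alpha$ be?*

The answer is spectral. We introduce *positive twists*, which include feature resampling, bit flips on the uniform cube, and variance-preserving noise on Gaussian features. Every positive twist calls for $\alpha\ge1$, with an explicit margin (Theorem 2). For reversible noise on a finite domain, positivity is also necessary (Theorem 3). On balanced tasks, the worst-case margin is close to that of label noise with the same correlation (Theorem 4).

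These results follow from the answer to a more basic question. Does the optimal predictor for noisy inputs do at least as well when the noise is removed? Theorem 1 shows that this holds for all positive twists iff the canonical link $\phi$ of the loss makes $u\phi(u)$ convex and $(1-u)\phi(u)$ concave. The log, square and Matusita losses qualify. The $0$-$1$ loss does not.

## 2 Related work

The *$\alpha$-loss* originates with Arimoto [2]. Its calibration, landscape and robustness to label noise are studied in [3, 4]. Besides the result on blunting twists, [1, Section 4] gives a formula for a fixed $\alpha$ under a general twist. That formula needs the clean posterior and does not tell on which side of $1$ the optimum lies.

At the population level, the $\alpha$-loss performs *temperature scaling* [6, 7]; see [8] for its basic properties. *Underconfidence* has been traced to label noise in [9] and to data augmentation in Bayesian networks in [10]. We know of no earlier result that determines the direction of the correction under feature noise for all tasks.

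For deterministic labels on the uniform cube, bit flips are Bayes blunting exactly for the *self-predicting* functions of Weinberger and Shayevitz [11]. They show that, at small constant flip rates, these form a doubly exponentially small fraction of all Boolean functions.

Theorem 1 has several relatives. For a convex proper loss, and noise consisting of a channel followed by its Bayes reversal, the inequality follows from Jensen's inequality and data processing; we regard that case as folklore. Reid and Williamson [5] characterize convex proper losses by a differential inequality, and ours turns out to be the same with both constants doubled. The maximum diversity theorem of Leinster and Meckes [12] implies $\sum_i p_i\log(Zp)_i\ge-\log n$ for a probability vector $p$ and a positive semidefinite doubly stochastic $n\times n$ matrix $Z$. Theorem 1 raises the right side to $\sum_i(Zp)_i\log(Zp)_i$. Lastly, reducing an operator inequality to a two-point inequality is the method behind the Stroock–Varopoulos inequalities (see [13]), and we borrow it.

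## 3 Losses and feature twists

We follow the setting of [1]. Inputs have marginal $M$ on a standard Borel space $\mathcal X$, labels lie in $\{-1,1\}$, and $\eta_c$ is the clean posterior. Expectations $\mathbb E$ and inner products $\langle\cdot,\cdot\rangle$ refer to $M$ unless indicated otherwise.

**Links** A loss with partial losses $\ell_1,\ell_{-1}$ has pointwise risk $L(u,v)=v\ell_1(u)+(1-v)\ell_{-1}(u)$. Its *Bayes tilted estimate* $t_\ell(v)$ is a minimizer of $L(\cdot,v)$. We assume one exists and fix it for each $v\in(0,1)$. The *canonical link* is
$$\phi=(\ell_{-1}-\ell_1)\circ t_\ell ,$$
which is minus a supergradient of the Bayes risk $\min_uL(u,v)$. Its derivative $w=\phi'$ is the *weight*. The $\alpha$-loss has tilted estimate $t_\alpha(v)=v^\alpha/(v^\alpha+(1-v)^\alpha)$, and $\alpha=1$ is the log-loss.

**Feature twists** A Markov kernel $K$ replaces $X$ by $\tilde X\sim K(X,\cdot)$, independently of the label given $X$. We assume $M\ll MK$. The twisted posterior is
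$$\eta_t=P\eta_c,\qquad Ph(x):=\mathbb E[h(X)\mid\tilde X=x].$$
Throughout, $\eta_t$ is assumed bounded away from $0$ and $1$. No constant depends on the bound, and $\eta_c$ may take the values $0$ and $1$.

**The best fixed $\alpha$** Put $f=2\eta_c-1$, $g=2\eta_t-1=Pf$ and $z=\operatorname{artanh}g$. The task is *balanced* if $\mathbb Ef=0$. As in [1], we judge $t_\alpha(\eta_t)=(1+\tanh\alpha z)/2$ by its cross-entropy on clean data,
$$\mathrm{CE}(\alpha)=\mathbb E[\log(2\cosh\alpha z)-\alpha fz].$$
This differs from the KL divergence to the clean posterior by a constant. Let $\alpha^*\in[-\infty,\infty]$ be its minimizer. Whenever we speak of $\alpha^*$, we exclude the case $g=0$ a.s.

**Lemma 1.** *For any feature twist:*

**(a)** *$\mathrm{CE}$ is strictly convex, and $-\mathrm{CE}'(\alpha)=\mathbb E[(f-\tanh\alpha z)z]$;*

**(b)** *$\mathrm{CE}''(\alpha)\le\mathbb Eg^2$ for $\alpha\ge1$;*

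**(c)** *if $f=\varepsilon h$ with $h$ bounded and $Ph\neq0$, then $\alpha^*\to\langle h,Ph\rangle/\mathbb E(Ph)^2$ as $\varepsilon\to0$.*

Proofs are in Appendix A.

## 4 Pessimistic losses

**A class of twists** We first single out the noises of interest.

**Definition 1.** A Markov kernel $P$, and the twist $\eta_c\mapsto P\eta_c$, are *positive* iff the following hold:

**(R)** Reversibility: the pair $X\sim M$, $X'\sim P(X,\cdot)$ is exchangeable.

**(P)** Positive semidefiniteness: $\langle h,Ph\rangle\ge0$ for all $h\in L^2(M)$.

The *maximal correlation* of $P$ is $\rho=\sup\{\langle h,Ph\rangle:\mathbb Eh=0,\ \mathbb Eh^2=1\}$.

If the noise kernel $K$ is positive, then $P=K$. Examples include:

- independent bit flips with probability $p\le1/2$ on the uniform cube, where $\rho=1-2p$;
- $\tilde X=\rho X+\sqrt{1-\rho^2}\,N$ with $\rho\ge0$, for independent standard Gaussian vectors $X,N$;
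- for any $M$, redrawing an independently chosen set of features from its conditional law given the others;
- for any $M$, an arbitrary channel followed by a draw from the posterior over clean inputs.

Positive twists also cover Bayes blunting twists. Such a twist has $g=sf$ for some $s:\mathcal X\to[0,1]$. Append a uniform sign $b$ to the input, replace $f(x)$ by $bf(x)$, and let the noise redraw $b$ with probability $1-s(x)$. This twist is positive and has the same function $\mathrm{CE}$.

**Training risk versus clean risk** Under a positive twist, noisy and clean inputs share the marginal $M$. The risk of $t_\ell(\eta_t)$ on twisted data, minus its risk on clean data, is therefore
$$G(\phi):=\mathbb E[(\eta_c-\eta_t)\,\phi(\eta_t)].$$

**Definition 2.** A loss is *pessimistic* iff $G(\phi)\ge0$ for every positive twist and every clean posterior.

For the log-loss, $G(\phi)=\mathbb E[(f-g)z]=-\mathrm{CE}'(1)$. So positive twists always call for $\alpha\ge1$ iff the log-loss is pessimistic. Our main result settles the matter for all losses.

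**Theorem 1.** *For a measurable, locally bounded $\phi:(0,1)\to\mathbb R$, the following are equivalent:*

**(a)** *$G(\phi)\ge0$ for every positive twist and every $\eta_c$;*

**(b)** *the same holds on three-point domains with deterministic labels;*

**(c)** *$u\phi(u)$ is convex and $(1-u)\phi(u)$ is concave.*

*In that case $\phi$ is continuously differentiable, $w=\phi'\ge0$, and*
$$G(\phi)\ge\langle r,Pr\rangle,\qquad r:=(\eta_c-\eta_t)\sqrt{w(\eta_t)}.\tag{1}$$

For a smooth positive weight, (c) says that $u^2w$ is nondecreasing and $(1-u)^2w$ is nonincreasing, that is,
$$-\frac2u\le\frac{w'(u)}{w(u)}\le\frac2{1-u}.\tag{2}$$
Replacing each $2$ by $1$ gives the condition for a proper loss to be convex [5].

The weight $(u(1-u))^{-s}$ satisfies (2) iff $0\le s\le2$. This covers the square loss ($s=0$), the log-loss ($s=1$) and the nonconvex Matusita loss ($s=3/2$). The $0$-$1$ loss has a discontinuous link, so removing positive noise at test time can lower accuracy. The $\alpha$-loss falls on both sides.

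**Lemma 2.** *For $0<\alpha<\infty$, the $\alpha$-loss is pessimistic iff $u-(2\alpha-1)t_\alpha(u)\le2-\alpha$ for all $u\in(0,1)$. This holds for $\alpha\le3/2$ and fails for $\alpha\ge2$.*

**Comparing gaps** Since $G$ is linear in $\phi$, Theorem 1 also gives sharp comparisons between losses. We need the one between the log-loss and the square loss.

**Corollary 1.** *For every positive twist,*
$$\mathbb E[(f-g)z]\ \ge\ \tfrac{27}{32}\,\mathbb E[(f-g)g]\ \ge\ 0,$$
*and $27/32$ is the largest constant for which this holds.*

## 5 Untwisting feature noise

**A fixed $\alpha$ for all tasks** Corollary 1 turns the nonlinear question about $\alpha^*$ into a spectral one.

**Theorem 2.** *For every positive twist and every $\eta_c$,*
$$\alpha^*\ \ge\ \alpha_1:=1+\frac{27}{32}\cdot\frac{\mathbb E[(f-g)g]}{\mathbb Eg^2}\ \ge\ 1,$$
*and $\alpha^*=1$ iff $P\eta_t=\eta_t$. Every $\alpha\in[1,\alpha_1]$ satisfies*
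$$\mathrm{CE}(1)-\mathrm{CE}(\alpha)\ge\tfrac12(\alpha-1)^2\,\mathbb Eg^2.\tag{3}$$
*If the task is balanced, then*
$$\alpha_1\ge\alpha_0(\rho):=1+\frac{27}{32}\Big(\frac1\rho-1\Big).$$

The value $\alpha_0(\rho)$ depends on the noise alone. When $\rho<1$, it strictly improves on the log-loss for every balanced task, in any dimension.

The direction of the correction is the same for any finite number of classes. There the tilted estimate is proportional to $\eta_{t,y}^\alpha$, the cross-entropy is again convex in $\alpha$, and
$$-\mathrm{CE}'(1)=\sum_y\mathbb E[(\eta_{c,y}-\eta_{t,y})\log\eta_{t,y}].$$
The function $\log u-u/2$ satisfies (2). Hence the sum is at least $\frac12\sum_y\langle\eta_{c,y},P(I-P)\eta_{c,y}\rangle$, which is positive unless $P$ fixes every $\eta_{t,y}$.

**Necessity of positivity** Many noises, bit flips among them, are reversible for a reference measure that need not be the data marginal. For these we have a converse.

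**Theorem 3.** *Let $\mathcal X$ be finite and let $M$ have full support. Let $K$ be irreducible and reversible for a probability measure $\mu$. The following are equivalent:*

**(a)** *$\alpha^*\ge1$ for every $\eta_c$;*

**(b)** *$MK=\mu$ and $K$ has no negative eigenvalue;*

**(c)** *the twist is positive.*

If $K$ is invertible, $MK=\mu$ just says that $M=\mu$.

**Feature noise versus label noise** Symmetric label noise with flip probability $p<1/2$ gives $g=\rho f$, with $\rho=1-2p$. Then $|\tanh(z/\rho)|\le|f|$, so $\alpha^*\ge1/\rho$, and weak signals approach this value. It is natural to compare it with $\underline\alpha(\rho)$, the infimum of $\alpha^*$ over all balanced tasks and all positive twists of maximal correlation $\rho$.

**Theorem 4.** *For $0<\rho<1$, we have $\alpha_0(\rho)\le\underline\alpha(\rho)\le1/\rho$. As $\rho\to0$,*
$$\underline\alpha(\rho)=\frac1\rho-\Big(\frac1{12}+o(1)\Big)\rho^3.$$

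Thus the margin $\alpha_0-1$ is within a factor $32/27$ of the best possible at every noise level. The label-noise bound $1/\rho$ is false for positive twists, but under heavy noise it fails only by a vanishing amount.

## 6 The twisters revisited

We apply the theory to idealized forms of the two feature twisters of [1]. Our statements concern population cross-entropy. They do not address the finite-sample accuracies reported there.

**Feature Noise Twister** An example is selected with probability $p_1>0$, and each of its Boolean features is then flipped independently with probability $p_2\in(0,1)$. On $\{-1,1\}^n$, the eigenvalues are $1-p_1+p_1(1-2p_2)^j$ for $0\le j\le n$. For uniform features, Theorem 3 gives an exact threshold:
$$\alpha^*\ge1\text{ for every task}\iff p_1p_2\le\tfrac12.$$
For the choice $p_1=p_2=p$ of [1], this reads $p\le1/\sqrt2$. When $p_2\le1/2$, Theorem 2 applies with $\rho=1-2p_1p_2$.

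In this range our lower bound grows with the noise, but $\alpha^*$ itself need not. Take $p_1=1$. Let $f(x)=x_3$ if $x_1=x_2=1$, and $f(x)=-x_3$ otherwise.

- For $p_2<1-1/\sqrt2$, we have $fg>0$ everywhere, so $\alpha^*=\infty$.
- For $1-1/\sqrt2<p_2<1/2$, we have $fg=(1-2p_2)(2(1-p_2)^2-1)<0$ at $x_1=x_2=1$. The twist is not Bayes blunting, and $\alpha^*$ is finite.
- As $p_2\uparrow1/2$, Theorem 2 gives $\alpha^*\to\infty$ again.

**Insider Twister** This twister includes adding Gaussian noise to a numerical feature, which changes the marginal. Whether the feature is rescaled afterwards is decisive.

**Lemma 3.** *Let $X,N$ be independent standard Gaussians and let $\sigma>0$. If $\tilde X=(X+\sigma N)/\sqrt{1+\sigma^2}$, every balanced task has*
$$\alpha^*\ge1+\tfrac{27}{32}\big(\sqrt{1+\sigma^2}-1\big).$$
*If $\tilde X=X+\sigma N$, some balanced task has $\alpha^*<0$.*

So arbitrarily small additive noise can call for the negative values of $\alpha$ introduced in [1]. The task we construct has a weak and rapidly oscillating signal.

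## 7 Conclusion

Positive feature noise need not blunt the posterior pointwise, yet it never calls for $\alpha<1$. We have characterized the reversible noises with this property, bounded the size of the correction, and identified all losses whose noisy risk bounds their clean risk. Two questions remain open. One is a characterization for nonreversible noise. The other is whether independent bit flips on the uniform cube satisfy $\alpha^*\ge1/(1-2p)$ on all balanced tasks.

## A Proofs

### A.1 Proof of Lemma 1

Differentiating gives the formula in (a), and $\mathrm{CE}''(\alpha)=\mathbb E[z^2/\cosh^2\alpha z]>0$. For $\alpha\ge1$, the integrand is at most $\sinh^2z/\cosh^2z=g^2$, which gives (b). In (c), for each fixed $\alpha$,
$$\varepsilon^{-2}\mathrm{CE}'(\alpha)\to\alpha\,\mathbb E(Ph)^2-\langle h,Ph\rangle.$$
Since $\mathrm{CE}'$ is increasing, its zero converges to that of the limit. ∎

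### A.2 Proof of Theorem 1

Clearly (a) implies (b).

**(b) implies (c).** Fix $u_1,u_2\in(0,1)$ and $\nu_1,\nu_2>0$ with $\nu_1+\nu_2=1$. Put $\bar u=\nu_1u_1+\nu_2u_2$. Draw $Z\in\{1,2\}$ with $\Pr[Z=i]=C\nu_i/(1-u_i)$, where $C$ is the normalizing constant. Given $Z=i$, let $X,X'$ be independent, each equal to $i$ with probability $u_i$ and to $0$ otherwise.

The pair is exchangeable, and $\mathbb E[h(X)h(X')]=\mathbb E\big[\mathbb E[h(X)\mid Z]^2\big]\ge0$. It thus defines a positive twist on $\{0,1,2\}$. We have $M(0)=C$, $M(i)=C\nu_iu_i/(1-u_i)$ and $\Pr[Z=i\mid X=0]=\nu_i$.

For $\eta_c=\mathbf 1_{\{1,2\}}$, we get $\eta_t(i)=u_i$ and $\eta_t(0)=\bar u$, so
$$G(\phi)=C\Big(\sum_i\nu_iu_i\phi(u_i)-\bar u\phi(\bar u)\Big).$$
Hence $u\phi(u)$ is convex. For $\eta_c=\mathbf 1_{\{0\}}$,
$$G(\phi)=C\Big(\bar u\phi(1-\bar u)-\sum_i\nu_iu_i\phi(1-u_i)\Big).$$
Hence $u\phi(1-u)$ is concave, and so is $(1-u)\phi(u)$.

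**(c) implies (1), and hence (a).** We proceed in three steps.

*Step 1: regularity.* Let $U=u\phi$ and $V=(1-u)\phi$. Since $U$ is convex, $\phi$ has one-sided derivatives. Their jump at a point is nonnegative by convexity of $U$, and nonpositive by concavity of $V$. So $U$ is differentiable and convex, hence $C^1$, and so is $\phi$.

The function $u^2w=uU'-U$ is minus the value at $0$ of the tangent to $U$ at $u$, so it is nondecreasing. Likewise $(1-u)^2w=(1-u)V'+V$ is the value at $1$ of the tangent to $V$ at $u$, so it is nonincreasing. Thus, for $v<u$,
$$\Big(\frac vu\Big)^2w(v)\le w(u)\le\Big(\frac{1-v}{1-u}\Big)^2w(v).$$
Comparing the two ends gives $w\ge0$. The same display shows that $w$ vanishes everywhere or nowhere. In the first case $\phi$ is constant, and $G(\phi)=0$ because $\mathbb E\eta_t=\mathbb E\eta_c$. In the second case, which we now assume, $\log w$ is locally Lipschitz.

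*Step 2: a two-point inequality.* Put
$$A(u)=(1-u)\sqrt{w(u)},\qquad B(u)=u\sqrt{w(u)}.$$
Both are locally Lipschitz, $A$ is nonincreasing, and $B$ is nondecreasing. Almost everywhere, $AB'-BA'=A^2(B/A)'=w$. Therefore
$$\phi(u)-\phi(v)=2\int_v^uA\,dB-A(u)B(u)+A(v)B(v).$$
By monotonicity, $\int_v^uA\,dB\ge A(u)(B(u)-B(v))$, whichever of $u,v$ is larger. So for all $u,v\in(0,1)$,
$$\phi(u)-\phi(v)\ge A(u)B(u)+A(v)B(v)-2A(u)B(v).\tag{4}$$

*Step 3: averaging.* Let $(X_1,X_2)$ be the exchangeable pair of (R). Write $a=\eta_c$ and $b=1-\eta_c$. From now on $\phi,A,B$ stand for their compositions with $\eta_t$, and a subscript $j$ means evaluation at $X_j$. All these functions are bounded.

We have $Pa=\eta_t$, $Pb=1-\eta_t$ and $\eta_c-\eta_t=a(1-\eta_t)-b\eta_t$. Exchangeability and (4) give
$$G(\phi)=\mathbb E[a_1b_2(\phi_1-\phi_2)]\ge\mathbb E[a_1b_2A_1B_1]+\mathbb E[a_1b_2A_2B_2]-2\langle aA,P(bB)\rangle.$$
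Since $(1-\eta_t)B=\eta_tA$, the first term satisfies
$$\mathbb E[a_1b_2A_1B_1]=\mathbb E[a\eta_tA^2]=\mathbb E\Big[a_1a_2\frac{A_1^2+A_2^2}2\Big]\ge\langle aA,P(aA)\rangle.$$
In the same way,
$$\mathbb E[a_1b_2A_2B_2]=\mathbb E[b(1-\eta_t)B^2]=\mathbb E\Big[b_1b_2\frac{B_1^2+B_2^2}2\Big]\ge\langle bB,P(bB)\rangle.$$
Hence $G(\phi)\ge\langle aA-bB,P(aA-bB)\rangle$. As $aA-bB=r$, this is (1), and (P) gives (a). ∎

### A.3 Proof of Lemma 2

For $\alpha\ne1$, the Bayes risk of the $\alpha$-loss is $\frac\alpha{\alpha-1}\big(1-(u^\alpha+(1-u)^\alpha)^{1/\alpha}\big)$. Differentiating twice gives
$$w(u)=\alpha\,(u(1-u))^{\alpha-2}\,(u^\alpha+(1-u)^\alpha)^{1/\alpha-2},$$
which is also valid for $\alpha=1$. By symmetry, the two halves of (2) are equivalent. The criterion now follows from
$$u(1-u)\frac{d}{du}\log\big((1-u)^2w\big)=\alpha-2+u-(2\alpha-1)t_\alpha(u).$$
Write $Q=u-(2\alpha-1)t_\alpha(u)$.

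- For $\alpha\le1$, we have $Q\le\max\{1,2-2\alpha\}\le2-\alpha$.
- For $1\le\alpha\le3/2$, we have $Q\le1/2$ when $u\le1/2$. When $u\ge1/2$, we have $t_\alpha(u)\ge u$, so $Q\le0$.
- For $\alpha\ge2$, we have $Q>0\ge2-\alpha$ for small $u>0$. ∎

### A.4 Proof of Corollary 1

Substitute $g=2u-1$ in Theorem 1. For a smooth odd $\psi$ on $(-1,1)$, it says that
$$\mathbb E[(f-g)\psi(g)]\ge0\text{ for all positive twists and tasks}\iff(1+g)^2\psi'(g)\text{ is nondecreasing}.\tag{5}$$
The choice $\psi(g)=g$ gives the second inequality of the corollary. For $\psi(g)=\operatorname{artanh}g-cg$, the derivative of $(1+g)^2\psi'(g)$ is $2/(1-g)^2-2c(1+g)$. It is nonnegative throughout iff $c(1+g)(1-g)^2\le1$ on $(-1,1)$. The maximum of $(1+g)(1-g)^2$ there is $32/27$, attained at $g=-1/3$. ∎

### A.5 Proof of Theorem 2

Corollary 1 gives $\mathrm{CE}'(1)\le-(\alpha_1-1)\mathbb Eg^2$. By Lemma 1(b),
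$$\mathrm{CE}'(\alpha)\le(\alpha-\alpha_1)\,\mathbb Eg^2\qquad(\alpha\ge1).$$
This proves $\alpha^*\ge\alpha_1$, and integrating it proves (3).

The spectrum of $P$ lies in $[0,1]$, so
$$\mathbb E[(f-g)g]=\langle f,P(I-P)f\rangle\ge\|P(I-P)f\|^2=\|g-Pg\|^2.$$
Thus $\alpha^*>1$ if $Pg\neq g$. If $Pg=g$, then $\mathbb E(g(X)-g(X'))^2=0$. So $Pz=z$, and $-\mathrm{CE}'(1)=\langle f,z-Pz\rangle=0$.

On mean-zero functions the spectrum lies in $[0,\rho]$, where $\lambda(1-\lambda)\ge(1/\rho-1)\lambda^2$. For a balanced task, therefore,
$$\mathbb E[(f-g)g]\ge(1/\rho-1)\,\mathbb Eg^2,\tag{6}$$
which gives $\alpha_1\ge\alpha_0(\rho)$. ∎

### A.6 Proof of Theorem 3

Let $m=M/\mu>0$. By reversibility, $MK$ has density $Km$ with respect to $\mu$. Bayes' rule gives $Ph=K(mh)/Km$. When $Km=1$, we thus have, for all $h,k$,
$$\langle k,Ph\rangle=\langle mk,K(mh)\rangle_\mu.\tag{7}$$
So (b) implies (c). Theorem 2 shows that (c) implies (a).

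Assume (a). For $f=1/2+\varepsilon h$,
$$0\le-\mathrm{CE}'(1)=\varepsilon\operatorname{artanh}(1/2)\,\mathbb E[h-Ph]+O(\varepsilon^2).$$
Both signs of $\varepsilon$ are allowed, so $\mathbb EPh=\mathbb Eh$ for every $h$. With $s=1/Km$, this reads $\langle K(ms),mh\rangle_\mu=\langle1,mh\rangle_\mu$. Hence $K(ms)=1$, and
$$\frac12\sum_{x,y}\mu(x)K(x,y)\,m(x)m(y)\,(s(x)-s(y))^2=\mathbb E_\mu[ms]-\langle ms,K(ms)\rangle_\mu=0.$$
By irreducibility, $s$ is constant. So $Km=1$, that is, $MK=\mu$.

If $K$ had a negative eigenvalue, (7) would give an $h$ with $\langle h,Ph\rangle<0$. Lemma 1(c) would then give a task with $\alpha^*<0$, contradicting (a). ∎

### A.7 Proof of Theorem 4

Theorem 2 gives $\underline\alpha(\rho)\ge\alpha_0(\rho)$. Lemma 1(c), applied to a single noisy uniform bit with $h(x)=x$, gives $\underline\alpha(\rho)\le1/\rho$. For the expansion, fix $c>0$, put $\alpha=1/\rho-c\rho^3$, and take $\rho$ sufficiently small in terms of $c$.

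**Lower bound.** Let $c>1/12$. We show that $\mathrm{CE}'(\alpha)\le0$ for every balanced task.

Put $\beta=\alpha-1$, $\delta=\rho^5$ and $\chi(x)=1-\tanh(x)/x$. The function $\chi$ increases on $[0,\infty)$, and $\chi(x)\sim x^2/3$ at $0$. The bound $\tanh x\le x-x^3/3+2x^5/15$ then gives $\chi(x)\ge\min\{x^2,1\}/5$.

The addition formula for $\tanh$ and the bound $(1-g^2)z^2\le g^2$ give
$$(\tanh\alpha z-g)z=\frac{(1-g^2)\,z\tanh\beta z}{1+g\tanh\beta z}\le\beta g^2\big(1-\chi(\beta|z|)\big).\tag{8}$$
Next, write
$$z=(1-\delta)g+\delta\frac g{1-g^2}+e(g),\qquad e(g):=z-g-\frac{\delta g^3}{1-g^2}.$$
The function $g/(1-g^2)$ satisfies (5), because $(1+g^2)/(1-g)^2$ is increasing on $(-1,1)$. Together with (6), this gives
$$\mathbb E[(f-g)z]\ge(\beta+c\rho^3-\rho^4)\,\mathbb Eg^2+\mathbb E[(f-g)e(g)].\tag{9}$$
By (8), (9) and the oddness of $e$, it suffices to prove, for real numbers $0<g<1$ and $|f|\le1$, that
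$$\frac{(g-f)e(g)}{g^2}\le c\rho^3-\rho^4+\beta\chi(\beta z).\tag{10}$$

If $e(g)\le0$, the left side is at most $(1-g)\,\delta g/(1-g^2)\le\delta$, so (10) holds.

Suppose $e(g)>0$. The left side is then at most $n(z):=(1+g)(z-g)/g^2$. Comparing power series gives $z-g\le g^2z$, so $n(z)\le2z$. The same bound and $e(g)>0$ give $\sinh(2z)/(2z)<1/\delta$. Hence $z=O(\log(1/\rho))$, and in particular $z\le\beta/10$. There are three ranges.

- If $1/\beta\le z\le\beta/10$, then $\beta\chi(\beta z)\ge\beta/5\ge2z$.
- If $\rho^2\le z\le1/\beta$, then $\beta\chi(\beta z)\ge\beta^3\rho^2z/5\ge2z$.
- If $z\le\rho^2$, then $n(z)=(1+o(1))z/3$ and $\beta\chi(\beta z)=(1+o(1))z^2/(3\rho^3)$, uniformly in $z$. Maximizing a quadratic gives $n(z)-\beta\chi(\beta z)\le(1/12+o(1))\rho^3$.

In each range (10) holds. Thus $\underline\alpha(\rho)\ge\alpha$.

**Upper bound.** Let $c<1/12$. Take $\mathcal X=\{\pm1,\pm2\}$, with mass $\rho/2$ at each of $\pm2$ and mass $(1-\rho)/2$ at each of $\pm1$. Let $h$ be odd, with $h(2)=1$ and $h(1)=2\rho$. Put $H=\mathbb Eh^2=\rho+4\rho^2(1-\rho)$ and
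$$P(x,y)=M(y)\big(1+\rho\,h(x)h(y)/H\big).$$
Since $|h|\le1$ and $H\ge\rho$, this is a Markov kernel. It is reversible, with eigenvalues $1,\rho,0,0$.

Let $f$ be odd, with $f(2)=-1$ and $f(1)=(2+\rho H)/(4(1-\rho))\in(0,1)$. Then $\mathbb E[fh]=\rho^2H/2$, so $g=\varepsilon h$ with $\varepsilon=\rho^3/2$. We have
$$\mathbb E[fg]=\mathbb Eg^2/\rho,\qquad\mathbb Eg^2\sim\rho\varepsilon^2,\qquad\mathbb E[fg^3]\sim-\rho\varepsilon^3,\qquad\mathbb Eg^4\sim\rho\varepsilon^4.$$
As $\alpha\varepsilon\to0$, Taylor expansion in Lemma 1(a) gives
$$\begin{aligned}-\mathrm{CE}'(\alpha)&=c\rho^3\,\mathbb Eg^2+\tfrac13\mathbb E[fg^3]+\tfrac{\alpha^3}3\mathbb Eg^4+O\big(\mathbb E[|g|^5+\alpha g^4+\alpha^5g^6]\big)\\&=\rho^4\varepsilon^2\big(c-\tfrac16+\tfrac1{12}+o(1)\big)<0.\end{aligned}$$
Hence $\underline\alpha(\rho)\le\alpha^*<\alpha$. ∎

### A.8 Proof of Lemma 3

The first claim is Theorem 2 with $\rho=(1+\sigma^2)^{-1/2}$.

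For the second, put $c=1/(1+\sigma^2)$, so that $Ph(x)=\mathbb E\,h(cx+\sqrt{1-c}\,N)$. For $h_u(x)=\sin ux$ and $u,v>0$,
$$S(u,v):=\langle h_u,Ph_v\rangle=\tfrac12e^{-q(u,v)/2}(1-e^{-2cuv})>0,\qquad q(u,v):=(1-c)v^2+(u-cv)^2.$$
The function $\Delta(s)=q(s,s)+q(1,1)-2q(s,1)$ has $\Delta(1)=0$ and $\Delta'(1)=-2c(1-c)<0$. Fix $s\in(0,1)$ with $\Delta(s)>0$, and set $u=sv$. As $v\to\infty$,
$$\frac{S(u,v)}{\sqrt{S(u,u)S(v,v)}}\sim e^{v^2\Delta(s)/4}\to\infty.$$
For large $v$, the bounded odd function $h=h_u/\sqrt{S(u,u)}-h_v/\sqrt{S(v,v)}$ therefore satisfies
$$\langle h,Ph\rangle=2-\frac{S(u,v)+S(v,u)}{\sqrt{S(u,u)S(v,v)}}<0.$$
By Lemma 1(c), the balanced task $f=\varepsilon h$ has $\alpha^*<0$ for small $\varepsilon$. ∎
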